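# A Sharp Threshold for the Maratos Effect in a Perturbed Feasible SQCQP Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The perturbed feasible sequential quadratically constrained quadratic programming (SQCQP) algorithm of Tang, Jian and Zheng multiplies its Hessian perturbation by $\theta$ whenever the search direction falls to at most $\eta$ times its last recorded length. We use exact Hessians, and at the same iterations we multiply the feasibility margin parameter by a factor $\omega<1$ from an explicit admissible range. We consider convex programs with locally Lipschitz Hessians, a Slater point, a bounded solution set and quadratic growth. If $\theta\omega>\eta^2$, the unit step is eventually accepted, the objective values converge Q-superlinearly and the iterates converge R-superlinearly. No Hessian need be positive definite, and solutions and multipliers need not be unique. If $\theta\omega<\eta^2$, there is a $C^3$ program of this class, with a starting point, for which the unit step is always rejected and convergence is sublinear. The case of equality is left open.

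**Key words** SQCQP, perturbation strategy, nonisolated solutions, Maratos effect, superlinear convergence

We study the convex program

$$\min_{x\in R^n} f_0(x)\quad\text{s.t. } f_i(x)\le 0,\ i\in I=\{1,\dots,m\},\tag{1}$$

with feasible set $F$, solution set $X^*$ and optimal value $f^*$.

SQCQP methods [1–4] keep the second-order terms of the constraints in their subproblems. Their main attraction is that they need no correction step to avoid the Maratos effect, that is, the loss of superlinear convergence through rejection of the unit step. The local theory in these references concerns isolated solutions. This includes the result of Anitescu [1], which needs only quadratic growth and the Mangasarian–Fromovitz condition.

Following an idea of Liu [5], Tang, Jian and Zheng [6] added a multiple $\mu_kE$ of the identity to the objective Hessian in the feasible method of Jian [4]. They reduce $\mu_k$ by a factor $\theta$ each time the length of the direction improves on its record by a factor $\eta$, with arbitrary $\theta,\eta\in(0,1)$. This removes uniform positive definiteness from their global convergence theorem, but their superlinear convergence theorem still assumes it. We ask whether it can be removed there too. *Does this perturbation strategy still avoid the Maratos effect when the Hessians are only semidefinite?*

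Under Slater's condition and quadratic growth, the answer depends on the parameters. Let the feasibility margin parameter be reduced by a factor $\omega$ together with $\mu_k$, as in Algorithm A below.

- If $\theta\omega>\eta^2$, convergence is superlinear. The restriction is unnecessary if the solution is unique or the functions are analytic on all of $R^n$ (Theorem 1).
- If $\theta\omega<\eta^2$, the unit step can be rejected forever and convergence can be sublinear (Theorem 2).
- In a smaller parameter range, the unit step is always rejected on an explicit elementary problem, from an open set of starting points (Theorem 3).

The closest results for nonisolated solutions concern regularized and proximal Newton methods [7–9], whose subproblems contain the constraint set exactly. There, under an error bound, Lee and Wright [9] obtain local superlinear convergence with a perturbation proportional to any power in $(0,3/2)$ of the residual, when the Hessian is Lipschitz. These analyses rest on a step bound $O(r+r^2/\mu)$, where $r$ is the distance to $X^*$. Lemma 5 is modelled on that bound, but it needs a different proof, because a nearest solution need not be feasible for the QCQP subproblem. The methods of References [10, 11] preserve feasibility by adding higher-order terms to the constraint models, so their second-order subproblems are not QCQPs. We know of no earlier threshold of the present kind for SQCQP.

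## 1 Algorithm

The following hypothesis is in force throughout.

**Assumption 1** (i) The functions $f_i:R^n\to R$, $i\in\{0\}\cup I$, are convex and twice differentiable, with locally Lipschitz Hessians. (ii) There is a point $\tilde x$ with $A:=\min_{i\in I}(-f_i(\tilde x))>0$. (iii) $X^*$ is nonempty and bounded.

For $x\in F$ write $g_i=\nabla f_i(x)$, $G_i=\nabla^2f_i(x)$, and

$$q_i(d)=f_i(x)+g_i^Td+\tfrac12d^TG_id,\qquad \Delta=\Delta(x)=f_0(x)-f^*.$$

Given $\mu,\sigma>0$, the subproblem of Reference [6] is, after a rescaling of $z$ and of the constants,

$$\begin{aligned}\min_{z,d}\ \ &\Phi(z,d)=z+\tfrac12d^T(G_0+\mu E)d\\ \text{s.t. }\ &g_0^Td\le z,\qquad q_i(d)\le\gamma_i\sigma z\ \ (i\in I),\qquad \|d\|\le\rho:=c\sigma^\tau.\end{aligned}\tag{2}$$

This convex problem has the strictly feasible point $(1,0)$, and it becomes strongly convex in $d$ when $z$ is eliminated. So it has a unique solution $(z,d)$. A feasible point is the solution exactly when there are multipliers $u_0,u_i,\nu\ge0$, complementary to the respective constraints, such that

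$$(G_0+(\mu+\nu)E)d+u_0g_0+\sum_{i\in I}u_i(g_i+G_id)=0,\tag{3}$$

$$u_0+\sigma\sum_{i\in I}\gamma_iu_i=1.\tag{4}$$

**Lemma 1** (i) $d^T(G_0+\mu E)d\le-z$. (ii) If $z=0$, then $x\in X^*$.

**Proof** We have $u_0g_0^Td=u_0z$. If $i\in I$ and $u_i>0$, then $(g_i+G_id)^Td\ge q_i(d)-f_i(x)\ge\gamma_i\sigma z$. Multiplying (3) by $d$ and using (4) gives (i). If $z=0$, then $d=0$, and (3), (4) and complementarity are the Fritz John conditions for (1). Under Assumption 1 these imply optimality. ∎

Reference [6] leaves the matrices and the sequence $\{\sigma_k\}$ to the user. The following is its algorithm with these two choices fixed.

**Algorithm A**

**Step 0** Initialization. Take positive $\gamma_i$ $(i\in I)$, $\mu_0,\sigma_0,c$. Take $\tau>1$, $\alpha\in(0,\frac12)$ and $\beta,\eta,\theta,\omega\in(0,1)$ with $\omega^\tau>\eta$. Take $x^0\in F$ and let $k=0$.

**Step 1** Direction. Let $(z_k,d^k)$ solve (2) for $(x^k,\mu_k,\sigma_k)$. Stop if $z_k=0$. When $k=0$, put $\delta=\|d^0\|$.

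**Step 2** Line search. Let $\lambda_k$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with

$$f_0(x^k+\lambda d^k)\le f_0(x^k)+\alpha\lambda\nabla f_0(x^k)^Td^k,\tag{5}$$

$$f_i(x^k+\lambda d^k)\le0,\quad i\in I.\tag{6}$$

**Step 3** Parameters. If $\|d^k\|\le\eta\delta$, call $k$ a *record* and put $\mu_{k+1}=\theta\mu_k$, $\sigma_{k+1}=\omega\sigma_k$, $\delta=\|d^k\|$. Otherwise keep $\mu$, $\sigma$ and $\delta$ unchanged.

**Step 4** Update. Put $x^{k+1}=x^k+\lambda_kd^k$, increase $k$ by one and return to step 1.

Write $\Delta_k=\Delta(x^k)$ and $\rho_k=c\sigma_k^\tau$, and let $j(k)$ be the number of records before iteration $k$. Then

$$\mu_k=\mu_0\theta^{j(k)},\qquad\sigma_k=\sigma_0\omega^{j(k)},\qquad \|d^k\|\le\|d^0\|\eta^{j(k)+1}\ \text{ if $k$ is a record}.\tag{7}$$

The condition $\omega^\tau>\eta$ makes the radius $\rho_k$ shrink more slowly than the records. It implies $\omega>\eta$.

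The set $\Omega=\{x\in F:f_0(x)\le f_0(x^0)\}$ is compact by Assumption 1. Fix a closed ball $B$ containing $\tilde x$ and all points within distance $1+\rho_0$ of $\Omega$. There is an $L>0$ with

$$|f_i(x+d)-q_i(d)|\le L\|d\|^3\qquad(x,\,x+d\in B,\ \ i\in\{0\}\cup I).\tag{8}$$

Until the end of Section 2, $C$ denotes positive constants that may change from line to line. They are independent of $x\in\Omega$, $\mu\in(0,\mu_0]$ and $\sigma\in(0,\sigma_0]$, and so are the thresholds implied by the word "small".

**Remark** Let $z<0$ and $0<\lambda\le1$. Taylor expansion and Lemma 1(i) give

$$f_i(x+\lambda d)\le\lambda\gamma_i\sigma z+C\lambda^2|z|/\mu\quad(i\in I),$$

$$f_0(x+\lambda d)-f_0(x)-\alpha\lambda g_0^Td\le(1-\alpha)\lambda z+C\lambda^2|z|/\mu.$$

Hence step 2 terminates, with $\lambda_k\ge\sigma_k\mu_k/C$.

## 2 Global and superlinear convergence

By Lemma 1, the algorithm can stop only at a solution. We therefore assume that it generates an infinite sequence.

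**Lemma 2** If $\sigma$ is small, then $\sum_{i\in I}u_i\le C$.

**Proof** Put $t=\rho/\operatorname{diam}B$, $d'=t(\tilde x-x)$ and $z'=\rho\|g_0\|$. Then $\|d'\|\le\rho$ and $g_0^Td'\le z'$. For small $\sigma$, convexity and (8) give $q_i(d')\le-At+L\rho^3\le-\rho/C$ for $i\in I$. Since $(z,d)$ minimizes the Lagrangian of (2),

$$-\rho\|g_0\|\le\Phi(z,d)\le\Phi(z',d')-\frac{\rho}{C}\sum_{i\in I}u_i.$$

As $\Phi(z',d')\le C\rho$, the claim follows. ∎

**Lemma 3** There are infinitely many records, $\|d^k\|<\rho_k$ at every sufficiently late record, and $\Delta_k\to0$.

**Proof** Suppose there are finitely many records. Then $\mu_k$, $\sigma_k$ and $\delta>0$ are eventually constant, and $\|d^k\|>\eta\delta$. By (5), Lemma 1(i) and the Remark, $f_0$ decreases by at least a fixed amount at each later iteration. This is impossible.

Along the records, (7) gives $d^k\to0$ and $\|d^k\|/\rho_k\to0$. So at a late record $\nu=0$, and $u_0\ge\frac12$ by (4) and Lemma 2. Since $|z|\le\|g_0\|\|d\|$, complementarity gives $u_i|f_i(x)|\le C\|d\|$ for $i\in I$. For $y\in X^*$, convexity and (3) now yield

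$$u_0\Delta\le\sum_{i\in I}u_i|f_i(x)|+\Big(u_0g_0+\sum_{i\in I}u_ig_i\Big)^T(x-y)\le C\|d\|.$$

Thus $\Delta_k\to0$ along the records, and $\{\Delta_k\}$ is decreasing. ∎

For the rate of convergence we need one more hypothesis.

**Assumption 2** There is a $\kappa>0$ such that $\Delta(x)\ge\kappa\operatorname{dist}(x,X^*)^2$ for all $x\in F$ near $X^*$.

Let $V$ be the subspace parallel to the affine hull of $X^*$, and let $P$ be the orthogonal projector onto $V^\perp$. Define

$$J=\{0\}\cup\{i\in I:f_i=0\text{ on }X^*\},\qquad h(y)=\max\{f_0(y)-f^*,\ f_i(y)\ (i\in J\cap I)\}.$$

Fix $\hat x$ in the relative interior of $X^*$. By convexity, $f_i(\hat x)<0$ for $i\in I\setminus J$.

**Lemma 4** Let Assumptions 1 and 2 hold, and let $y\in B$ and $r=\operatorname{dist}(y,X^*)$. Then

(i) $|\nabla f_i(y)^Tv|\le Cr^2\|v\|$ and $\|\nabla^2f_i(y)v\|\le Cr\|v\|$ for all $i\in J$ and $v\in V$;

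(ii) $\|P(y-\hat x)\|^2\le Ch(y)$.

**Proof** (i) For $i\in J$, the function $f_i$ is constant on $X^*$. At a relative interior point $\bar y$ of $X^*$ we therefore have $\nabla f_i(\bar y)^Tv=0$ and $v^T\nabla^2f_i(\bar y)v=0$. Semidefiniteness gives $\nabla^2f_i(\bar y)v=0$. By continuity these identities hold on all of $X^*$. Taylor expansion about the point of $X^*$ nearest to $y$ proves (i).

(ii) First let $y$ be near $\hat x$, so that $f_i(y)<0$ for $i\in I\setminus J$. Then $h(y)\ge0$, for otherwise $y$ would be feasible with $f_0(y)<f^*$. The point $y'=y+(h(y)/A)(\tilde x-y)$ is feasible and satisfies $\Delta(y')\le Ch(y)$. By Assumption 2,

$$\|P(y-\hat x)\|\le\operatorname{dist}(y',X^*)+\|y'-y\|\le C\sqrt{h(y)}.$$

For general $y\in B$, apply this to $y_t=\hat x+t(y-\hat x)$ with a fixed small $t>0$. Convexity and $h(\hat x)=0$ give $h(y_t)\le th(y)$, which completes the proof. ∎

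The next lemma is the main estimate. It needs no lower bound on $\mu$.

**Lemma 5** Let Assumptions 1 and 2 hold. If $\Delta$ and $\sigma$ are small, then

$$\|d\|\le C\big(\sqrt\Delta+\Delta/\mu\big).$$

If in addition $X^*$ is a singleton, or all $f_i$ are real analytic on $R^n$, then $\|d\|\le C\sqrt\Delta$.

**Proof** Let $y$ be the point of $X^*$ nearest to $x$, so that $r=\|x-y\|\le C\sqrt\Delta$. Write $d=w+v$ with $w=Pd$ and $v\in V$.

We first bound $w$. For $i\in J$, semidefiniteness, (8) and Lemma 4(i) give

$$q_i(d)\ge q_i(w)+g_i^Tv+w^TG_iv\ge f_i(x+w)-L\|w\|^3-C(r^2+r\|w\|)\|v\|.\tag{9}$$

By Lemma 1(i), $q_0(d)\le f_0(x)$ and $q_i(d)\le0$ for $i\in I$. Also $\|w\|,\|v\|\le\rho$ and $\|P(x-\hat x)\|\le r$. Lemma 4(ii) at $x+w$ therefore yields

$$\tfrac12\|w\|^2-r^2\le Ch(x+w)\le C\Delta+C\rho(\|w\|^2+r^2).$$

For small $\sigma$ we conclude that

$$\|w\|\le C\sqrt\Delta,\qquad |z|\le|g_0^Tw|+|g_0^Tv|\le C\sqrt\Delta.\tag{10}$$

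Next we construct a short vector that differs from $d$ only along $V$. Put $d'=w+K\sqrt\Delta(\hat x-y)$, where $K$ is a constant and $K\sqrt\Delta\le1$. The point $x+d'$ lies within $r+\|w\|$ of $y+K\sqrt\Delta(\hat x-y)$. So for $i\in I\setminus J$,

$$q_i(d')\le K\sqrt\Delta f_i(\hat x)+C\sqrt\Delta+L\|d'\|^3,$$

with $C$ independent of $K$. Fix $K$ large and then take $\Delta$ small. By (10), we obtain $\|d'\|\le C\sqrt\Delta$ and $q_i(d')\le\gamma_i\sigma z$ for $i\in I\setminus J$.

Finally we multiply (3) by $e=d-d'\in V$. If $i\in I\setminus J$ and $u_i>0$, then

$$(g_i+G_id)^Te\ge q_i(d)-q_i(d')\ge0.$$

If $i\in J$, then Lemma 4(i) gives

$$|g_i^Te|\le C\Delta\|e\|,\qquad d^TG_ie\ge d'^TG_ie\ge-C\Delta\|e\|.$$

With Lemma 2 and $u_0\le1$, it follows that $(\mu+\nu)d^Te\le C\Delta\|e\|$. Since $d^Te\ge\|e\|^2-\|d'\|\|e\|$, we get $\|e\|\le\|d'\|+C\Delta/\mu$. This proves the first assertion.

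If $X^*$ is a singleton, then $e=0$. If the functions are analytic, each $f_i$ with $i\in J$ is constant on the affine hull of $X^*$. A finite convex function that is constant on one line is constant on every parallel line [12, Corollary 8.6.1]. Hence $g_i^Te=0$ and $G_ie=0$ for $i\in J$. The argument above then gives $d^Te\le0$, so $\|e\|\le\|d'\|$. ∎

**Lemma 6** Let Assumptions 1 and 2 hold. There is an $\varepsilon_0>0$ such that the following hold whenever $\Delta,\sigma,\mu$ are small and $\|d\|<\rho$.

(i) If $\|d\|^3\le\varepsilon_0\sigma\Delta$, then the unit step is accepted.

(ii) If the unit step is accepted, then $\Delta(x+d)\le C(\sigma+\mu+\sqrt\Delta)\Delta$.

**Proof** Let $y$ be as in the preceding proof, and put

$$s=K(\sigma+\sqrt\Delta)\Delta,\qquad d'=y-x+s(\tilde x-y),\qquad z'=g_0^Td'.$$

Provided $s\le\sqrt\Delta\le1$, the following estimates hold with constants independent of $K$. First, $\|d'\|\le C\sqrt\Delta$. Second, $x+d'\in F$, so

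$$z'\ge f_0(x+d')-f_0(x)-C\|d'\|^2\ge-C\Delta.$$

Third, $q_i(d')\le-As+C\Delta^{3/2}$ for $i\in I$. Fixing $K$ large and taking $\Delta$ small, we obtain $q_i(d')\le\gamma_i\sigma z'$.

Since the norm constraint is inactive, $(z,d)$ also solves (2) without that constraint. Therefore

$$\Phi(z,d)\le\Phi(z',d')=q_0(d')-f_0(x)+\tfrac\mu2\|d'\|^2\le-\Delta+C(\sigma+\mu+\sqrt\Delta)\Delta.\tag{11}$$

In particular $z\le-\Delta/2$.

(i) By (8) and Lemma 1(i),

$$\begin{aligned}f_i(x+d)&\le\gamma_i\sigma z+L\|d\|^3\quad(i\in I),\\ f_0(x+d)-f_0(x)-\alpha g_0^Td&\le(\tfrac12-\alpha)z+L\|d\|^3.\end{aligned}\tag{12}$$

The right-hand sides are negative if $\varepsilon_0$ is small.

(ii) Now $x+d\in F$ and $\Delta(x+d)\le\Delta$. By Assumption 2 and (10), the segment from $x+w$ to $x+d$ lies within $C\sqrt\Delta$ of the convex set $X^*$. Lemma 4(i), followed by (9), gives

$$f_0(x+d)\le f_0(x+w)+C\Delta\|v\|\le q_0(d)+C\Delta^{3/2}+C\Delta\|v\|.$$

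Since $q_0(d)\le f_0(x)+\Phi(z,d)$ and $\|v\|\le\rho\le C\sigma$, the claim follows from (11). ∎

**Theorem 1** Let Assumptions 1 and 2 hold, together with one of the following conditions:

(a) $\theta\omega>\eta^2$;

(b) $X^*$ is a singleton;

(c) all $f_i$ are real analytic on $R^n$.

Then, unless Algorithm A stops at a solution, $\lambda_k=1$ for all large $k$, and there is an $x^*\in X^*$ such that

$$\Delta_{k+1}=o(\Delta_k),\qquad\|x^k-x^*\|=O(\sqrt{\Delta_k}).$$

**Proof** By Lemma 3, $\Delta_k$, $\mu_k$ and $\sigma_k$ tend to zero. We treat the records first. By Lemma 5, for large $k$ either $\|d^k\|\le C\sqrt{\Delta_k}$ or $\|d^k\|\le C\Delta_k/\mu_k$. So at a late record, (7) gives

$$\frac{\|d^k\|^3}{\sigma_k\Delta_k}\le C\frac{\|d^k\|}{\sigma_k}+C\frac{\|d^k\|^2}{\sigma_k\mu_k}\le C\Big(\frac\eta\omega\Big)^{j(k)}+C\Big(\frac{\eta^2}{\theta\omega}\Big)^{j(k)}.$$

In cases (b) and (c) the second term is absent. In every case the bound tends to zero. By Lemmas 3 and 6, $\Delta_{k+1}/\Delta_k\to0$ along the records.

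We now pass to all iterations. Since $\{\Delta_k\}$ is decreasing, the last conclusion implies $\Delta_k=O(a^{j(k)})$ for every fixed $a>0$. By (7), $\sqrt{\Delta_k}$ is therefore $o(\mu_k)$, $o(\sigma_k)$ and $o(\rho_k)$. Lemma 5 gives $\|d^k\|\le C\sqrt{\Delta_k}$. Hence $\|d^k\|=o(\rho_k)$ and $\|d^k\|^3=o(\sigma_k\Delta_k)$.

Lemma 6 thus applies for all large $k$, and gives $\lambda_k=1$ and $\Delta_{k+1}=o(\Delta_k)$. Finally, $\sum_{l\ge k}\|d^l\|\le C\sqrt{\Delta_k}$, which proves the assertion on the iterates. ∎

**Corollary 1** Let Assumptions 1 and 2 hold. Change step 3 so that a record requires both $\|d^k\|\le\eta\delta$ and $\lambda_k=1$. Then the conclusion of Theorem 1 holds for every $\theta\in(0,1)$.

**Proof** Suppose there are finitely many records. The Remark and (5) give $z_k\to0$. Lemma 1(i) then gives $d^k\to0$ and $\|d^k\|^3=o(|z_k|)$. The inequalities (12) hold without any smallness condition, so $\lambda_k=1$ for large $k$. This produces another record, a contradiction.

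The rest of Lemma 3 is unchanged. By Lemma 6(ii), $\Delta_{k+1}/\Delta_k\to0$ along the records, and the proof of Theorem 1 applies from that point. ∎

## 3 The Maratos effect

We return to the unmodified algorithm. Let $\psi$ be a convex $C^3$ function with $\psi(0)=0$ and $\psi'(0)=1$. For $M>0$, consider problem (1) in $R^3$ with

$$f_0=\frac{Mx_1^2}{2(1-x_2)},\qquad f_1=M(\psi(x_2)-x_3),\qquad f_2=M(\|x\|^2-\tfrac14).\tag{13}$$

Only the values of $f_0$ on $\|x\|\le\frac12$ will be used, and they extend to a convex $C^\infty$ function on $R^3$. To see this, take a smooth convex function of $(s,t)$ that is nondecreasing in each argument and equals $\max\{s,t\}$ for $|s-t|\ge1$. Apply it to $f_0/M$ and $40\|x\|^2-20$ on $\|x\|<0.9$, and use the quadratic alone elsewhere.

The point $(0,0,\frac14)$ is a Slater point. Also $X^*=F\cap\{x_1=0\}$, and on $F$ we have $\operatorname{dist}(x,X^*)=|x_1|$ and $\Delta\ge Mx_1^2/3$. So Assumptions 1 and 2 hold.

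The factor $M$ has the same effect on the iterates as replacing $\mu_0$ by $\mu_0/M$. We may therefore take $M=1$ and $\mu_0$ as small as we wish. In this section, constants are independent of $\mu_0$, $x^0$ and $\psi$.

For a point $x$ with $x_1>0$, put

$$p=1-x_2,\qquad D=\frac\Delta\mu,\qquad \varepsilon=|x_2|+|\psi'(x_2)-1|+D+\sqrt{\mu/D}+\frac{|f_1(x)|}D.$$

The next lemma shows that the term $\Delta/\mu$ in Lemma 5 is attained, by a drift parallel to $X^*$.

**Lemma 7** Let $x_1>0$, $f_1(x)\le0$, $0\le\psi''(x_2)\le2$, $\sigma\le\sigma_0$ and $D\le\rho$. If $\varepsilon$ is small, then $q_1(d)=\gamma_1\sigma z$ and

$$\begin{gathered}d=(-a_1x_1,\ a_2D,\ a_3D),\qquad(a_1,a_2,a_3)=(1,\tfrac12,\tfrac12)+O(\varepsilon),\\ \|d\|=\tfrac{D}{\sqrt2}(1+O(\varepsilon)),\qquad z=g_0^Td=-2\mu D(1+O(\varepsilon)).\end{gathered}\tag{14}$$

Moreover, every $\lambda\in(0,\beta]$ satisfies (5), $f_2(x+\lambda d)<0$, and

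$$\frac{\Delta(x+\lambda d)}{\Delta}=\frac{(1-\lambda a_1)^2}{1-\lambda a_2D/p}=(1-\lambda)^2(1+O(\lambda\varepsilon)).\tag{15}$$

**Proof** We have $g_0=(x_1/p,\ x_1^2/(2p^2),\ 0)^T$ and $G_0=\xi\xi^T/p$, where $\xi=(1,\ x_1/p,\ 0)^T$. Also $x_1^2=2p\mu D$. It follows that $\mu=O(\varepsilon)$, $x_1=O(\varepsilon D)$ and $x=O(\varepsilon)$.

We look for a KKT point of (2) with $u_2=\nu=0$, $z=g_0^Td$ and $q_1(d)=\gamma_1\sigma z$. With $d$ written as in (14), we have $z=\mu D(-2a_1+a_2D/p)$. The third component of (3) gives $u_1=\mu Da_3$, and (4) gives $u_0=1-\gamma_1\sigma\mu Da_3$.

Subtract $x_1/p$ times the first component of (3) from the second. The remaining conditions then become

$$\begin{aligned}(1+\mu p)a_1&=u_0+a_2D/p,\\ a_2+a_3(\psi'+\psi''Da_2)+2\mu a_1&=u_0/p,\\ a_3&=\psi'a_2+\tfrac12\psi''Da_2^2+f_1(x)/D+\gamma_1\sigma\mu(2a_1-a_2D/p),\end{aligned}\tag{16}$$

with $\psi'$ and $\psi''$ evaluated at $x_2$. On bounded sets, (16) is an $O(\varepsilon)$ perturbation in the $C^1$ norm of the nonsingular linear system $a_1=1$, $a_2+a_3=1$, $a_3=a_2$. By the contraction principle it has a solution $(1,\frac12,\frac12)+O(\varepsilon)$.

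For this solution $u_0,u_1>0$, $\|d\|<D\le\rho$, and $q_2(d)=-\frac14+O(\varepsilon)<\gamma_2\sigma z$. It is therefore the solution of (2).

Formula (15) follows by substitution. After division by $\lambda\Delta$, condition (5) reads $-2+\lambda+O(\varepsilon)\le-2\alpha$, which holds because $\alpha<\frac12$. Finally $x+\lambda d=O(\varepsilon)$, so $f_2(x+\lambda d)<0$. ∎

We next show that step 3 preserves this situation. Suppose that $\bar\lambda\in(0,\beta]$ and $\eta_1>0$ satisfy

$$\eta_1<\eta(1-\bar\lambda)^2,\qquad\theta\omega<\eta_1^2.\tag{17}$$

Since $\omega>\eta$, this implies $\theta<\eta_1(1-\bar\lambda)^2$. Fix a small $\varepsilon_1>0$, and call an iteration *regular* if it satisfies the hypotheses of Lemma 7 with $\varepsilon\le\varepsilon_1$. Write $D_k=\Delta_k/\mu_k$. The iterations $k$ with $j(k)=j$ form *phase* $j$.

**Lemma 8** Let (17) hold, and let $|x_2^0|\le D_0$ and $\mu_0\le D_0^3$. Suppose that iterations $0,\dots,k-1$ are regular and use step sizes in $(0,\bar\lambda]$, not necessarily chosen by step 2. Then, for $l\le k$,

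$$\frac1C\eta_1^{j(k)-j(l)}\le\frac{D_k}{D_l}\le C\eta^{j(k)-j(l)},\qquad\sum_{i<k}\lambda_iD_i\le CD_0,\tag{18}$$

$$|x_2^k|+D_k+\sqrt{\frac{\mu_k}{D_k}}+\frac{D_k}{\rho_k}\le CD_0,\qquad\frac{\sigma_k\mu_k}{D_k^2}\le CD_0\Big(\frac{\theta\omega}{\eta_1^2}\Big)^{j(k)}.\tag{19}$$

**Proof** The case $k=0$ is immediate. For $l<k$ put $\chi_l=\Delta_{l+1}/\Delta_l$. By (15),

$$(1-\bar\lambda)^2(1-O(\varepsilon_1))\le\chi_l\le1-\lambda_l.$$

We have $D_{l+1}=\chi_lD_l/\theta$ if $l$ is a record, and $D_{l+1}=\chi_lD_l$ otherwise.

Let $\delta_j$ be the value of $\delta$ after $j$ records. If the first iteration of phase $j$ precedes $k$, its direction has length at least $\delta_j$. This is clear for $j=0$. For $j>0$ it follows from (14) and $\theta<\eta_1(1-\bar\lambda)^2$.

Consequently each record $l<k$ is preceded by a non-record in the same phase $j$. By (14) and (17),

$$\eta\delta_j\ge\delta_{j+1}=\|d^l\|\ge(1-O(\varepsilon_1))(1-\bar\lambda)^2\|d^{l-1}\|\ge\eta_1\delta_j.$$

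Within phase $j$, the numbers $D_l$ decrease from a value at most $2\delta_j/\theta$. For $1\le l\le k$ we also have $D_l\ge\chi_{l-1}\|d^{l-1}\|\ge\chi_{l-1}\eta\delta_{j(l)}$. Thus $1/C\le D_l/\delta_{j(l)}\le C$, which proves the first part of (18).

Since $\lambda_lD_l\le(1-\chi_l)D_l$, the sum over phase $j$ telescopes to at most $C\delta_j$. Summing over $j$ gives the second part of (18). Finally, (19) follows from (7), (14) and (18), because $\theta<\eta_1$ and $\eta<\omega^\tau$. ∎

By (14), such steps keep $x_1$ positive. So when $D_0$ is small, regularity passes to iteration $k$ as soon as

$$f_1(x^k)\le0,\qquad0\le\psi''(x_2^k)\le2,\qquad|\psi'(x_2^k)-1|+|f_1(x^k)|/D_k\le CD_0.\tag{20}$$

**Theorem 2** Let the parameters in step 0 be arbitrary subject to $\theta\omega<\eta^2$. Then there are a convex $C^3$ problem of the form (13), satisfying Assumptions 1 and 2, and a feasible starting point, for which Algorithm A has

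$$\lambda_k<1\ \text{ for all }k,\qquad\lambda_k\to0,\qquad\Delta_{k+1}/\Delta_k\to1.$$

Moreover, there are constants $C,N>0$ with $\Delta_k\ge\Delta_0k^{-N}/C$ for all $k\ge1$.

**Proof** Choose $\bar\lambda$ small and $\eta_1$ close to $\eta$, so that (17) holds. Choose $\zeta\in(0,1)$ with $\theta\omega/\eta_1^2<\zeta^2$. We first construct $\psi$ together with a sequence having prescribed step sizes. We then check that step 2 selects them.

Put $D_0=\mu_0^{1/3}$, $x^0=(\sqrt{2\mu_0D_0},0,0)$, and $\psi(t)=t$ for $t\le0$. Fix a $C^\infty$ function $\varphi\ge0$ that is supported in $(0,1)$, is symmetric about $\frac12$ and has integral 1.

Suppose that $\psi$ is defined up to $t_k=x_2^k$, that $\psi''(t_k)=0$ and $f_1(x^k)=0$, and that iterations $0,\dots,k$ are regular. These data determine $(z_k,d^k)$. Let $\lambda_k$ be the largest power of $\beta$ not exceeding $\bar\lambda\zeta^{j(k)}$, and put

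$$x^{k+1}=x^k+\lambda_kd^k,\qquad\ell_k=\lambda_kd_2^k,\qquad b_k=\lambda_k\gamma_1\sigma_k|z_k|.$$

Continue $\psi$ to $[t_k,t_{k+1}]$ by

$$\psi''(t)=2b_k\ell_k^{-2}\varphi\big((t-t_k)/\ell_k\big).$$

Then $\psi''(t_{k+1})=0$ and $\psi(t_{k+1})=\psi(t_k)+\psi'(t_k)\ell_k+b_k$. Since $q_1(d^k)=\gamma_1\sigma_kz_k$,

$$f_1(x^{k+1})=\lambda_k\gamma_1\sigma_kz_k+b_k=0.$$

By (14), (19) and $\lambda_k\ge\zeta^{j(k)}/C$,

$$\psi'(t_{k+1})-\psi'(t_k)=2b_k/\ell_k\le C\sigma_k\mu_k\le C\lambda_kD_k.$$

By (18), these increments sum to at most $CD_0$. So (20) holds at $k+1$, and for small $\mu_0$ the construction continues indefinitely.

Each phase is finite, because within it $D_k$ decreases geometrically but stays above $\delta_j/C$. Hence $j(k)\to\infty$ and $\lambda_k\to0$. By (18), $t_k$ increases to a finite limit $t_\infty$. On $[t_k,t_{k+1}]$,

$$|\psi'''|\le C\frac{b_k}{\ell_k^3}\le C\frac{\sigma_k\mu_k}{\lambda_k^2D_k^2}\le C\Big(\frac{\theta\omega}{\eta_1^2\zeta^2}\Big)^{j(k)}\longrightarrow0,$$

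and therefore also $\psi''\to0$. Extending $\psi$ affinely beyond $t_\infty$ gives a convex $C^3$ function on $R$.

The convex function $\lambda\mapsto f_1(x^k+\lambda d^k)$ vanishes at $0$ and at $\lambda_k$, and its derivative at $0$ is $\gamma_1\sigma_kz_k<0$. It is therefore positive for all $\lambda>\lambda_k$. By Lemma 7, $\lambda_k$ satisfies (5) and (6). So step 2 selects exactly $\lambda_k$, and (15) gives $\Delta_{k+1}/\Delta_k\to1$.

During phase $j$, the length $\|d^k\|$ falls from at least $\delta_j$ to at most $\eta\delta_j$. By (14), $D_k$ must then fall by a fixed factor. Each iteration multiplies $D_k$ by at least $\exp(-C\zeta^j)$, so the phase has at least $\zeta^{-j}/C$ iterations. Hence $\zeta^{j(k)}\ge1/(Ck)$ for $k\ge1$. By (18), $\Delta_k\ge\Delta_0(\theta\eta_1)^{j(k)}/C$. The last assertion follows with $N=\log(\theta\eta_1)/\log\zeta$. ∎

The function $\psi$ in this proof is tailored to one trajectory. In a smaller parameter range no tailoring is needed.

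**Theorem 3** Let $\theta\omega<\eta^2(1-\beta)^4$, and take $\psi(t)=e^t-1$ in (13). For every sufficiently large $M$, there is a nonempty open set of feasible starting points from which Algorithm A has

$$\lambda_k=\beta\ \text{ for all }k,\qquad\Delta_{k+1}/\Delta_k\to(1-\beta)^2.$$

**Proof** Take $\bar\lambda=\beta$ and choose $\eta_1$ satisfying (17). With $M=1$ and $\mu_0$ small, consider the nonempty open set of starting points given by

$$x_1^0>0,\qquad\mu_0^{1/3}<D_0<2\mu_0^{1/3},\qquad|x_2^0|<D_0,\qquad-D_0^2<f_1(x^0)<0.$$

We prove by induction that every iteration is regular, has step size $\beta$, and satisfies

$$|f_1(x^{k+1})|\le(1-\beta)|f_1(x^k)|+CD_k^2.\tag{21}$$

Assume this for all iterations before $k$. By (19), the only part of (20) left to check is the bound on $|f_1(x^k)|/D_k$.

Since $\eta_1^2>\theta\omega>\theta\eta$, we can write $\eta_1=(\theta\eta)^s$ with $0<s<\frac12$. By (7) and (18), $\Delta_k/\Delta_l\le C(\theta\eta)^{j(k)-j(l)}$ for $l\le k$. Using (18) again,

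$$D_l/D_k\le C\eta_1^{-(j(k)-j(l))}\le C(\Delta_l/\Delta_k)^s.$$

By (15) it follows that $(1-\beta)^{k-l}D_l/D_k\le C\bar q^{\,k-l}$, where $\bar q=(1-\beta)^{1-2s}(1+O(\varepsilon_1))<1$. Iterating (21) gives

$$\frac{|f_1(x^k)|}{D_k}\le C\bar q^{\,k}D_0+C\sum_{l<k}\bar q^{\,k-l}D_l\le CD_0.$$

So iteration $k$ is regular.

We now omit the index $k$. By (14) and (19), $\sigma|z|\le CD_0D^3$. For small $D_0$,

$$f_1(x+d)\ge\gamma_1\sigma z+\tfrac16e^{x_2}d_2^3>0,$$

so the unit step is rejected. On the other hand,

$$f_1(x+\beta d)=(1-\beta)f_1(x)+\beta\gamma_1\sigma z-\tfrac12\beta(1-\beta)e^{x_2}d_2^2+O(D^3)<0.$$

Together with Lemma 7, this gives $\lambda_k=\beta$ and (21), and completes the induction.

By Lemma 3 and (18), $\mu_k\to0$ and $D_k\to0$. The first equation of (16) then gives $a_1\to1$, and the stated limit follows from (15). ∎

**Remark** Theorem 3 applies, for example, to $\beta=0.5$, $\eta=0.9$, $\omega=0.95$, $\tau=1.5$ and $\theta=0.05$. Its functions are analytic near $F$, so analyticity on all of $R^n$ in Theorem 1(c) cannot be replaced by analyticity near $F$. Both examples satisfy every hypothesis of the superlinear convergence theorem of Reference [6] except uniform positive definiteness.

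An admissible $\omega$ with $\theta\omega>\eta^2$ exists exactly when $\theta>\eta^2$. If $\theta\le\eta^2$, Theorem 2 applies for every admissible $\omega$, while the safeguard in Corollary 1 restores superlinear convergence. The case $\theta\omega=\eta^2$ is not decided here.
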